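# Active Learning on Graphs with Corrupted Labels: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing $k$ vertices of a weighted graph to label when an adversary may erase or falsify $r$ of the answers. For the corresponding robust form of the Guillory–Bilmes objective, we give a deterministic polynomial-time $O(\log(r+2))$-approximation. It relaxes neither $k$ nor $r$, and its ratio depends on neither the graph nor the budget. For binary labels, an efficient predictor turns it into a learner whose worst-case number of mistakes per unit of cut weight is within $O(\log(r+2))$ of that of every deterministic non-adaptive learner. We also show that a polynomial-time ratio independent of $r$ would give a constant-factor estimate of uniform sparsest cut. Finally, if queries may be repeated, then up to constant factors in budget and objective, robustness costs $r$ extra queries per sparse cluster rather than $r$ per label.

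## 1. Introduction

In the model of Guillory & Bilmes (2009), data points are the vertices of a similarity graph $G=(V,E,w)$. Their labels $y\in\{0,1\}^V$ are expected to have small cut weight $\Phi(y)=\sum_{uv\in E}w(u,v)|y(u)-y(v)|$. A learner that sees $y$ on a set $L$ can predict the other labels with at most $2\Phi(y)/\Psi(L)$ mistakes, where

$$\Psi(L)=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$

Cohen-Addad, Lattanzi & Meierhans (2025) match the best value of $\Psi$ for budget $k$ with $O(k\log|V|)$ labels. John, Meierhans & Probst Gutenberg (2026) keep the budget and lose a factor $\tilde O(\log^{1.5}|V|)$ in $\Psi$. Both results are for polynomially bounded weights.

These guarantees need every answer to be correct. If two cliques are joined by one edge, the best two queries lie in different cliques, and one false answer can spoil half of the predictions. Asking every question $2r+1$ times protects against $r$ false answers. However, this multiplies the budget, and it does not help when a vertex always returns the same wrong label.

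We therefore study the objective

$$\Psi_r(L)=\min_{C\ne\emptyset,\ |C\cap L|\le r}\frac{w(C,V\setminus C)}{|C|},\qquad \mathrm{OPT}_{k,r}=\max_{|L|\le k}\Psi_r(L).$$

It is the value of $\Psi$ after the worst $r$ labels have been erased. As with error-correcting codes, $r$ false answers correspond to $2r$ erasures. Unlike $\Psi$, the robust objective has no known efficient evaluation algorithm: already $\Psi_r(V)$ is the small-set expansion of $G$. Our main result is that it can nevertheless be optimized with a loss that depends only on $r$.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that, given a graph with positive rational edge weights and integers $k,r\ge0$, returns a set $L$ such that*

- $|L|\le k$ *and*
- $\Psi_r(L)\ge \mathrm{OPT}_{k,r}/O(\log(r+2))$.

In particular, the ratio is constant for every fixed $r$, including the noiseless case $r=0$. The selected set also has enough structure to be decoded efficiently, with no further logarithmic loss.

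**Theorem 1.2** (Learning with False Answers)**.** *Suppose $\mathrm{OPT}_{k,2r}>0$. There is a deterministic polynomial-time learner that queries at most $k$ vertices in one batch and, for every $y\in\{0,1\}^V$ and any at most $r$ false answers, makes at most*

$$O(\log(r+2))\cdot\Phi(y)/\mathrm{OPT}_{k,2r}$$

*mistakes. Every deterministic non-adaptive learner that guarantees at most $c\cdot\Phi(y)$ mistakes for the same $k$ and $r$ has $c\ge1/\mathrm{OPT}_{k,2r}$.*

The dependence on $r$ reflects a computational obstacle, even for algorithms that only output $L$ and not its value.

**Theorem 1.3** (Hardness of Approximation)**.** *Suppose that, for a constant $\beta$, a polynomial-time algorithm finds a set $L$ with $|L|\le k$ and $\Psi_r(L)\ge\mathrm{OPT}_{k,r}/\beta$ for all weighted graphs and all $k,r$. Then the value of uniform sparsest cut can be approximated within $4\beta^2$ in polynomial time.*

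A recent preprint shows that approximating uniform sparsest cut with rational capacities is NP-hard for every constant factor (OpenAI, 2026). Given that result, no such $\beta$ exists unless P = NP. None of our proofs uses the preprint.

Finally, we determine the number of queries that robustness costs when vertices may be queried repeatedly. Consider the sets $C$ with $w(C,V\setminus C)<\tau|C|$. Let $k_r(\tau)$ be the least size of a multiset with more than $r$ elements in each of them, and let $D(\tau)$ be the largest number of them that are pairwise disjoint.

**Theorem 1.4.** *For every weighted graph, $\tau>0$ and $r\ge 0$,*

$$k_r(\tau)\ge\max\{k_0(\tau),\,(r+1)D(\tau)\}\qquad\text{and}\qquad k_r(\tau/5)\le k_0(\tau)+8(r+1)D(\tau).$$

**Technical overview.** After guessing the optimum, we must place $r+1$ labels in every sparse set. We first find a coarse solution with $O(k)$ labels and $\Omega(r+1)$ of them in every sufficiently sparse set. The main tool is a rounding lemma that merges fractional labels at constant congestion, regardless of their number.

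It remains to remove the constant-factor violations of $k$ and $r$. We examine how the number of coarse labels in a set grows as the set gets sparser. If it grows quickly, the coarse solution is redundant and can be thinned. If it stalls, a metric relaxation can be rounded with constant loss. This yields a *cell*: a very sparse set that does not contain two disjoint moderately sparse sets. We label the cell separately, remove it, and repeat.

A cell may admit no savings, so we must match its optimal number of labels exactly. We choose $r+1$ labels of which only a few can be cut off cheaply, and add backup labels to make up for those few. A peeling argument shows that the optimum pays for the backups. Finding the coarse solution and labeling the cells each lose $O(\log(r+2))$, and the two losses do not multiply.

**Related work.** Cesa-Bianchi et al. (2010) treat noiseless selection on trees. Guillory & Bilmes (2011) give a greedy algorithm with a logarithmic increase in budget. Andreev et al. (2009) study the equivalent flow problem with polylogarithmic congestion. Failures can be handled by enumerating them in the framework of Krause et al. (2008), which enlarges the budget and takes time exponential in $r$. Other forms of robustness include removing outliers from given labels (Kyng et al., 2015), noisy responses with covariates (Wu & Yuan, 2024), and corruption of the graph itself (Bressan et al., 2026).

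We use several known ideas. Section 4 combines spreading metrics (Even et al., 1999) with the random partitions of Călinescu et al. (2005), analyzed through ball growth as in Fakcharoenphol et al. (2004). Anand et al. (2024) obtain ratios logarithmic in the set size for small-set expansion. Truncated capacities and round-or-cut follow Carr et al. (2000). Our rounding lemma has a similar purpose to the grouping of fractional terminals by Chekuri et al. (2005). Cells are trimmed in the spirit of Saranurak & Wang (2019), and Section 9 uncrosses cuts as in Svitkina & Tardos (2004).

**Roadmap.** Sections 2 and 3 fix notation and reduce the problem to a covering problem. Sections 4 and 5 develop the metric and rounding tools, and Section 6 treats cells. Section 7 assembles the algorithm and the predictor. Sections 8 and 9 prove Theorems 1.3 and 1.4.

## 2. Preliminaries

**Cuts.** We write $\partial S=w(S,V\setminus S)$. Both $\partial(A\cup B)$ and $\partial(A\setminus B)+\partial(B\setminus A)$ are at most $\partial A+\partial B$. For a nonnegative vector $x$, we write $x(S)=\sum_{v\in S}x_v$ and $\|x\|=\sum_v x_v$. A maximizer of $x(S)-\lambda\,\partial S$ over the subsets of a given set can be found with one minimum cut.

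**Lengths.** Edge lengths $\ell\ge0$ have volume $\mathrm{vol}(\ell)=\sum_e w_e\ell_e$. Their shortest-path distance is denoted by $d$.

**Round-or-cut.** Let $\mathcal P\subseteq[0,1]^n$ be defined by inequalities of polynomial bit length. Suppose a polynomial-time routine, given $x$, either succeeds at some task or returns a defining inequality that $x$ violates. Then, in polynomial time, the ellipsoid method either reaches a successful call or finds that $\mathcal P$ is empty (Grötschel et al., 1988).

**Unverified hypotheses.** Several routines assume that a good solution exists. If this is false, they still run in polynomial time. They may then abort or return too large a set, but every other stated property of their output holds.

## 3. The Robust Graph Label Selection Problem

Let

$$R=r+1,\qquad \alpha=1+4\sum_{j=1}^{4R}\frac1j=O(\log(r+2)).$$

We give each vertex a rational importance $\mu(v)>0$.

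**Definition 3.1** (Covers)**.** A set $S$ is *$\lambda$-sparse* if $\mu(S)>\lambda\,\partial S$. A set $L\subseteq W$ is an *$(m,\lambda)$-cover* of $W\subseteq V$ if $|L\cap S|\ge m$ for every $\lambda$-sparse $S\subseteq W$.

Boundaries are measured in the whole graph. Hence a cover of $V$ restricts to a cover of every subset of $V$. If $\mu\equiv\tau$, then $L$ is an $(R,\lambda)$-cover of $V$ exactly when $\Psi_r(L)\ge\tau/\lambda$.

**Theorem 3.2.** *If $V$ has an $(R,1)$-cover $L^*$, then an $(R,O(\alpha))$-cover of size at most $|L^*|$ can be computed in deterministic polynomial time.*

*Proof of Theorem 1.1.* If the optimum is $0$, any set will do, and if it is infinite, we can take $L=V$. Otherwise it lies between $\min_e w_e/|V|$ and $\sum_e w_e$. Run Theorem 3.2 with $\mu\equiv\tau$ for the polynomially many powers of two $\tau$ spanning this range. Keep the largest $\tau$ for which the output has size at most $k$. Every $\tau\le\mathrm{OPT}_{k,r}$ qualifies, so the chosen value is at least $\mathrm{OPT}_{k,r}/2$. $\square$

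A $\lambda$-sparse set has a $\lambda$-sparse intersection with some connected component. We can thus treat components separately, and we assume in Sections 4–7 that $G$ is connected.

## 4. Sparse Sets with Few Labels: A Metric View

In this section, importances may be zero. Fix $L\subseteq W\subseteq V$. For lengths $\ell$ and a real $z>0$, let $\rho_z(v)$ be the smaller of $d(v,V\setminus W)$ and the distance from $v$ to its $\lceil z\rceil$-th nearest vertex of $L$. This quantity is 1-Lipschitz in $v$ and nondecreasing in $z$. For $s>0$, define

$$F_s(L)=\max_{\mathrm{vol}(\ell)\le1}\ \sum_{v}\mu(v)\cdot\frac1s\int_0^s\rho_z(v)\,dz .$$

The average of $\rho_z(v)$ is the least cost of assigning $v$ fractionally to $V\setminus W$ and to $L$, with at most $1/s$ going to each vertex of $L$. It is therefore a minimum of linear functions of $\ell$, and $F_s(L)$ can be computed by linear programming.

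The value is infinite only if $W=V$ and $|L|<s$. In that case $V$ is $\lambda$-sparse for every $\lambda$, and it serves as the output in items 2 and 3 below. We may thus assume that the value is finite.

**Lemma 4.1.**

1. *$L$ is a $(0.9s,\,10F_s(L))$-cover of $W$.*
2. *If $s\le2R$ and $F_s(L)>0$, we can find $S\subseteq W$ with $|S\cap L|<s$, $\mu(S)>0$ and*
$$\mu(S)\ge F_s(L)\Big(w(S,V\setminus W)+\frac{w(S,W\setminus S)}{\alpha}\Big).$$
3. *If $F_s(L)>\lambda\ge40F_{2s/3}(L)$, we can find a $(\lambda/40)$-sparse $S\subseteq W$ with $|S\cap L|<s$.*

*Proof.* For item 1, let $S\subseteq W$ be nonempty with $|S\cap L|<0.9s$. Give its boundary edges length $1/\partial S$ and all other edges length $0$. Then $\rho_z(v)\ge1/\partial S$ for $v\in S$ and $z\ge0.9s$. Hence $F_s(L)\ge\mu(S)/(10\,\partial S)$.

For item 2, take optimal lengths and order $L$ uniformly at random. For each $t>0$, partition $U_t=\{v:\rho_s(v)>2t\}\subseteq W$ into clusters. A vertex joins the cluster of the first label within distance $t$. The vertices with no such label form one more cluster, which contains no label. Every other cluster lies within distance $2t$ of each of its members, so it contains fewer than $s$ labels. Moreover,

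$$\int_0^\infty\mu(U_t)\,dt=\frac12\sum_v\mu(v)\rho_s(v)\ge \frac{F_s(L)}2 .$$

Consider an edge $e$. The values of $t$ for which exactly one endpoint lies in $U_t$ have measure at most $\ell_e/2$. For an edge leaving $W$, this is the only way to lie on the boundary of a cluster.

If both endpoints lie in $U_t$, fewer than $2s$ labels are within distance $t$ of an endpoint. The endpoints are separated only if the first of these labels is within distance $t$ of exactly one of them. Rank the labels by distance to the nearer endpoint. The label of rank $j$ is within $t$ of exactly one endpoint for values of $t$ of measure at most $\ell_e$, and for each such $t$ it comes first with probability at most $1/j$. A separated edge lies on two cluster boundaries. The expected number of boundaries containing $e$ therefore integrates to at most

$$\ell_e\Big(\frac12+2\sum_{j<2s}\frac1j\Big)\le\frac{\alpha\ell_e}2 .$$

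Thus the bracket in item 2, summed over the clusters, has expected integral at most $1/2$. Some cluster has the required ratio.

For item 3, let $z=0.6s=0.9\cdot 2s/3$, so that $\sum_v\mu(v)\rho_z(v)\le10F_{2s/3}(L)$. Use the same clustering on $U_t=\{v:\rho_z(v)\le t<\rho_s(v)/2\}$. Now

$$\int_0^\infty\mu(U_t)\,dt\ge F_s(L)/2-10F_{2s/3}(L)>\lambda/4 .$$

Every vertex of $U_t$ has at least $z$ labels within distance $t$, so each probability $1/j$ above can be replaced by $1/z$. An edge then contributes at most $\ell_e(3/2+4s/z)\le9\ell_e$. Hence some cluster is $(\lambda/36)$-sparse.

Only polynomially many values of $t$ give different partitions. For fixed $t$ and a fixed prefix of the order, the probability of separating an edge is an explicit ratio of label counts. The method of conditional expectations therefore makes both searches deterministic. $\square$

## 5. Rounding Fractional Labels

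We regard a vector $x\in[0,1]^V$ as mass placed on the vertices. Each vertex in its support has a *capacity* $M_v>0$. Call a set $A$ *weak* if it contains such a vertex $v$ with $\partial A<M_v/2$. Let $\gamma=2^{19}$.

**Lemma 5.1** (Rounding)**.** *Given $x$, $M$ and $N\ge1$, suppose there are at most $N$ pairwise disjoint weak sets. Then we can move the mass onto a set $L\subseteq\operatorname{supp}x$, sending $\pi(v,u)$ from $v$ to $u$, such that:*

1. *$|L|\le66(\|x\|+N)$, and every vertex of $L$ holds mass at most $1$.*
2. *More than $\|x\|/2-N$ vertices are* full, *meaning that they hold mass at least $1/65$.*
3. *For every $S$, the sum of $\pi(v,u)M_v$ over the pairs separated by $S$ is at most $\gamma\,\partial S$.*

*Proof.* We proceed in rounds. Let $T$ be the set of vertices that hold positive mass and are not full, and let $n=|T|$. We stop when $n<4N+\|x\|/2$.

*Finding partners.* Write $M_{uv}=\min(M_u,M_v)$. We claim that there is a fractional matching $q$ on the pairs of $T$, of total weight at least $n/4$, such that the demands $q_{uv}M_{uv}$ can be routed simultaneously with congestion at most $8$. By linear programming duality, it suffices to find, for any lengths of volume $1$, a matching of at least $n/4$ pairs with $\sum M_{uv}d(u,v)\le8$.

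Let $\eta=16/n$, and take a maximal matching among the pairs with $M_{uv}d(u,v)\le\eta$. Its cost is at most $\eta n/2=8$. The balls of radius $\eta/(2M_v)$ around the unmatched vertices $v$ are disjoint. For all but at most $N$ of these vertices, every ball of at most this radius has boundary at least $M_v/2$. Integrating over the radius shows that each such vertex accounts for volume at least $\eta/4$. No volume is counted twice, since any two radii sum to less than the distance between their centers. So at most $N+4/\eta\le n/2$ vertices are unmatched, which proves the claim.

We compute $q$ by linear programming, and abort if none exists. For every $S$,

$$\sum_{uv\text{ separated by }S}q_{uv}M_{uv}\le8\,\partial S. \tag{1}$$

*Moving mass.* Direct each pair toward its endpoint of larger capacity, breaking ties arbitrarily. Fewer than $n/8$ vertices hold more than $8\|x\|/n$ mass. Discarding the pairs that leave them keeps weight at least $n/8$. By conditional expectations, find $U\subseteq T$ such that the pairs directed from $U$ to $T\setminus U$ have weight at least $n/32$.

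At least $n/64$ vertices of $U$ then have weight at least $1/64$ on these pairs. Each such vertex $v$ sends all its mass to $T\setminus U$, in proportion to this weight. The fraction sent to $u$ is at most $64q_{uv}$. A receiver thus ends with mass at most $1/65+64/65=1$.

By (1), the mass crossing the boundary of $S$ in this round, weighted by the capacities of the senders, is at most $4096(\|x\|/n)\,\partial S$.

*Summing over rounds.* Each round multiplies $n$ by at most $63/64$, and $n\ge\|x\|/2$ in every round. So the ratios $\|x\|/n$ sum to at most $128$. Mass never moves to a vertex of smaller capacity, and item 3 follows.

At the end, at most $65\|x\|$ vertices are full. Fewer than $4N+\|x\|/2$ others hold mass, and together they hold less than $N+\|x\|/2$. This gives items 1 and 2. $\square$

For $t>0$, discount the mass that starts at $v$ by the factor $\min(1,M_v/t)$. Let $x^t$ and $\omega^t$ be the discounted mass vectors before and after rounding. They have the same total, and $\omega^t\le1$. By item 3,

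$$|\omega^t(S)-x^t(S)|\le\gamma\,\partial S/t,\qquad\text{and hence}\qquad |L\cap S|\ge x^t(S)-\gamma\,\partial S/t. \tag{2}$$

For the rest of this section, fix $W$, contract $V\setminus W$ to one vertex if it is nonempty, and set

$$M_v=\min\{\partial A+\mu(A):v\in A\subseteq W\}.$$

**Claim 5.2.** *Let $X$ be an $(m,1)$-cover of $W$. There are at most $1+|X|/m$ disjoint weak sets. For every 1-sparse $S\subseteq W$ and $t=(\mu(S)-\partial S)/m$,*

$$\sum_{v\in X\cap S}\min(1,M_v/t)\ge m.$$

*Proof.* A weak subset of $W$ is 1-sparse, and at most one of a family of disjoint sets contains the contracted vertex. This gives the first statement.

Suppose the sum is less than $m$. Then fewer than $m$ vertices of $X\cap S$ have $M_v\ge t$, and the capacities of the others sum to less than $mt=\mu(S)-\partial S$. For each of the others, delete from $S$ the set that defines $M_v$. Each deletion lowers $\mu-\partial$ by at most $M_v$. The remaining set is 1-sparse and contains fewer than $m$ vertices of $X$, a contradiction. $\square$

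**Lemma 5.3** (Coarse Solution)**.** *Let $\lambda_0=(2\gamma+1)\alpha$. Given $\kappa\ge1$ such that $W$ has an $(R,1)$-cover of size at most $\kappa$, we can find $X\subseteq W$ with $|X|\le200\kappa$ and $F_{R/2}(X)\le\lambda_0$.*

*Proof.* For a 1-sparse $S\subseteq W$, put $t_S=(\mu(S)-\partial S)/R$. By Claim 5.2, the polytope

$$\{x\in[0,1]^W:\ \|x\|\le\kappa,\ \ x^{t_S}(S)\ge R\text{ for all 1-sparse }S\subseteq W\}$$

is nonempty. We apply round-or-cut. Given $x$ with $\|x\|\le\kappa$, round it with $N=2\kappa$. Any output $X$ has size at most $198\kappa$. If $F_{R/2}(X)\le\lambda_0$, we are done.

Otherwise Lemma 4.1(2) gives a $(2\gamma+1)$-sparse set $S$ with $|X\cap S|<R/2$. Then $\gamma\,\partial S/t_S<R/2$, so (2) gives $x^{t_S}(S)<R$. This is a violated inequality. $\square$

**Lemma 5.4** (Thinning)**.** *Given an $(m,\lambda)$-cover $X$ of $W$ with $m\ge3R$, we can find a $(2R,(1+\gamma m/R)\lambda)$-cover of $W$ of size at most $330R|X|/m$.*

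*Proof.* Scale the edge weights so that $\lambda=1$. If $|X|<m$, then $W$ has no 1-sparse subset, and we return $\emptyset$. Otherwise, round $x=(3R/m)\mathbf 1_X$ with $N=2|X|/m$. The resulting set $L$ has the stated size.

Let $S\subseteq W$ be $(1+\gamma m/R)$-sparse and put $t=(\mu(S)-\partial S)/m$. Claim 5.2 gives $x^t(S)\ge3R$, while $\gamma\,\partial S/t\le R$. By (2), $|L\cap S|\ge2R$. $\square$

## 6. Cells Can Be Labeled Within Budget

Fix the absolute constants

$$b=260(1+\gamma),\quad g=132(1+4b),\quad J=g+4b,\quad \delta=\frac1{2J},\quad \varepsilon=\frac\delta b .$$

**Definition 6.1** (Cell)**.** For $\lambda\ge\alpha/\varepsilon$, a *$\lambda$-cell* is a $\lambda$-sparse set $B$ such that

- $B$ maximizes $\mu(A)-\lambda\,\partial A$ over $A\subseteq B$, and
- $B$ does not contain two disjoint $\varepsilon\lambda$-sparse sets.

**Lemma 6.2.** *Suppose a $\lambda$-cell $B$ has an $(R,1)$-cover $L^*$. Then we can find $L_B\subseteq B$ with $|L_B|\le|L^*|$, and weights $\omega\in[0,1]^{B}$ supported on $L_B$, such that every $(\lambda/2)$-sparse $S\subseteq B$ satisfies*

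$$\omega(S)-\omega(B\setminus S)\ge R .$$

*In particular, $L_B$ is an $(R,\lambda/2)$-cover of $B$.*

We prepare the proof with two claims. Scale $w$ and $\mu$ together so that $\mu(B)=1$. For $A\subseteq B$, let $\sigma(A)=\partial A+\mu(A)$. Call $A$ *small* if $\sigma(A)\le\delta$, and *negligible* if $\alpha\,\partial A+\mu(A)\le6\varepsilon$. Negligible sets are small.

The function $\sigma$ is the cut function of an auxiliary graph $H$ on $B\cup\{o\}$. To build $H$, contract $V\setminus B$ into a new vertex $o$ and add an edge $vo$ of weight $\mu(v)$ for each $v\in B$. We round in $H$, with capacities $M_v=\min\{\sigma(A):v\in A\subseteq B\}$. Every weak set contains $o$, so $N=1$ is valid.

**Claim 6.3** (Main Labels)**.** *Let $h\ge0$ be a given integer. Suppose some $X\subseteq B$ with $|X|\ge R+h$ has at most $h$ vertices in every small set. Then we can find $P\subseteq B$ with $|P|=R$ and at most $bh$ vertices in every negligible set.*

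*Proof.* Let $Z=\{v\in B:M_v>\delta/(h+1)\}$. Any $h+1$ vertices of $B\setminus Z$ lie in a common small set, so $|X\cap Z|\ge R$. If $h=0$, no small set meets $Z$, and any $R$ vertices of $Z$ will do.

For $h\ge1$, apply round-or-cut to the nonempty polytope

$$\{x\in[0,1]^Z:\ \|x\|\ge R,\ \ x(A)\le h\text{ for all small }A\}.$$

Given $x$ with $\|x\|\ge R$, take all vertices with $x_v\ge1/2$. Double the remaining entries, round them, and also take the full vertices. By Lemma 5.1(2), we have taken more than $R-1$ vertices. Let $P$ consist of $R$ of them.

Capacities in $Z$ exceed $\delta/(2h)$, so by Lemma 5.1(3) at most $2\gamma h$ mass enters a small set $A$. Hence

$$|P\cap A|\le130\,x(A)+130\gamma h .$$

A small set with more than $bh/2$ vertices of $P$ therefore gives a violated inequality.

We search for such a set once for each integer $m$ with $bh<m\le R$. The search works in the version of $H$ whose original edges are multiplied by $\alpha$. It maintains a set $Y$, initially empty. While $|P\cap Y|<m/2$, it gives importance $1$ to the vertices of $P\setminus Y$ and $0$ to all others. It then applies Lemma 4.1(2) with $W=B$, $L=P$ and $s=2m$, and adds the resulting set $S$ to $Y$.

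Suppose some negligible set contains exactly $m$ vertices of $P$. In every iteration, this set has importance more than $m/2$ and boundary at most $6\varepsilon$. Lemma 4.1(1) gives $F_{2m}(P)\ge m/(120\varepsilon)$. The bracket in Lemma 4.1(2) equals

$$\alpha\,w(S,V\setminus B)+\mu(S)+w(S,B\setminus S)\ge\sigma(S),$$

where $w$ and $\mu$ are the original weights and importances. So $S$ contains a new vertex of $P$, and $\sigma(S)$ is at most $120\varepsilon/m$ per new vertex. At the end, $m/2\le|P\cap Y|<m/2+2m$. Thus $\sigma(Y)\le300\varepsilon\le\delta$, and $Y$ gives a violated inequality.

Consequently, if no search gives a violated inequality, $P$ has the required property. $\square$

**Claim 6.4** (Backup Labels)**.** *Let $P\subseteq B$ and $a\ge1$ be given. Suppose some $X\subseteq B\setminus P$ has at least $4a$ vertices outside every small set. Then we can find $Q\subseteq B\setminus P$ with $|Q|\le132|X|$, and weights in $[0,1]$ on $Q$ of total $4a$, such that every negligible set has weight at most $a$.*

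*Proof.* Put $t=\delta/(4a)$. Minimize $\|x\|$ over $x\in[0,1]^{B\setminus P}$ subject to

$$x^t(B)=4a,\qquad x^t(A)\le\sigma(A)/t\quad\text{for all }A\subseteq B.$$

These constraints are separated by minimum cuts.

For every $A\subseteq B$ we have $\sigma(A)+t|X\setminus A|\ge\delta$. By max-flow min-cut, $H$ carries a flow of value $\delta$ from $o$ to $X$ in which each $v\in X$ receives an amount $\varphi_v\le t$. Necessarily $\varphi_v\le M_v$ as well. Then $x_v=\varphi_v/\min(t,M_v)$ is feasible, so the optimum is at most $|X|$.

Round an optimal $x$ to a set $Q$. Since $\|x\|\ge1$, we have $|Q|\le132|X|$. The weights $\omega^t$ have total $4a$. By (2), a negligible set $A$ has

$$\omega^t(A)\le(1+\gamma)\sigma(A)/t\le24(1+\gamma)a/b\le a.\qquad\square$$

*Proof of Lemma 6.2.* For each $h\in\{0,\dots,|B|\}$, compute $P$ by Claim 6.3. Then compute $Q$ by Claim 6.4 with $a=bh$, or set $Q=\emptyset$ if $h=0$. Give weight $1$ to each vertex of $P$. Return the smallest set $P\cup Q$ among the runs that do not abort.

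*The margin.* Let $S\subseteq B$ be $(\lambda/2)$-sparse and put $A=B\setminus S$. Then $\partial A\le\partial B+\partial S\le3/\lambda$, so $\alpha\,\partial A\le3\varepsilon$. The set $A$ is disjoint from $S$ and therefore not $\varepsilon\lambda$-sparse, so $\mu(A)\le3\varepsilon$. Thus $A$ is negligible, and $\omega(A)\le2bh$. Since $\omega(B)=R+4bh$, we obtain $\omega(S)-\omega(A)\ge R$.

*The size.* Let $L_0=L^*$. For $i=0,\dots,J-1$, choose a small set $A_i$ that maximizes $h_i=|L_i\cap A_i|$, and put $L_{i+1}=L_i\setminus A_i$. The numbers $h_i$ are nonincreasing.

The union $A$ of the sets $A_i$ has $\sigma(A)\le1/2$. Since $\partial B<1/2$, the set $B\setminus A$ is 1-sparse. Hence $|L_J|\ge R$, and

$$g\,h_{g-1}\le\sum_i h_i\le|L^*|-R .$$

Consider the run with $h=h_{J-1}$. The set $L_{J-1}$ meets the hypothesis of Claim 6.3, so $P$ is found. If $h=0$, we are done. Otherwise, $J-g=4b$ gives

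$$|L_{g-1}|\ge R+h_{g-1}+4bh .$$

So we may choose $X\subseteq L_{g-1}\setminus P$ with exactly $h_{g-1}+4bh$ vertices. At least $4bh$ of them lie outside any small set, and Claim 6.4 applies. It gives

$$|Q|\le132(1+4b)\,h_{g-1}=g\,h_{g-1}\le|L^*|-R.\qquad\square$$

## 7. Peeling Cells Approximately Solves Robust Label Selection

**Peeling algorithm.** Let $s_i=(3/2)^iR/2$ and $\lambda_i=(400/\varepsilon)^i\lambda_0$. Let $I$ be the least integer with $0.9s_I\ge66000R$. It is an absolute constant, so $\lambda_I=O(\alpha)$.

---

**Algorithm 1** RobustCover

Set $W\leftarrow V$ and $L\leftarrow\emptyset$. While $W$ has a 1-sparse subset:

1. Compute $X\subseteq W$ by Lemma 5.3, using the least $\kappa\in\{1,\dots,|W|\}$ for which it succeeds. Abort if there is none.
2. If $F_{s_i}(X)\le\lambda_i$ for all $i\le I$, apply Lemma 5.4 to $X$ with $m=0.9s_I$ and $\lambda=10\lambda_I$. Add the result to $L$ and leave the loop.
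3. Otherwise take the least $i$ with $F_{s_i}(X)>\lambda_i$, and put $\lambda=\lambda_i/40$. By Lemma 4.1(3), find a $\lambda$-sparse $S\subseteq W$ with $|S\cap X|<s_i$.
4. Let $B$ maximize $\mu(A)-\lambda\,\partial A$ over $A\subseteq S$. Add the set $L_B$ of Lemma 6.2 to $L$, and remove $B$ from $W$.

Return $L$.

---

**Analysis.** The next claim lets us combine the solutions of the different parts.

**Claim 7.1.** *Let $B$ be a $\lambda$-cell, and suppose $A\subseteq B$ is not $(\lambda/2)$-sparse. Then*

$$w(A,V\setminus B)\le3\,w(A,B\setminus A)\qquad\text{and}\qquad\mu(A)\le2\lambda\,w(A,B\setminus A).$$

*Proof.* Write $p=w(A,B\setminus A)$ and $p'=w(A,V\setminus B)$. Comparing $B$ with $B\setminus A$ in Definition 6.1 gives $\lambda(p'-p)\le\mu(A)$. By assumption, $\mu(A)\le\lambda(p+p')/2$. Both bounds follow. $\square$

*Proof of Theorem 3.2.* In step 3 we have $i\ge1$ and $40F_{s_{i-1}}(X)\le\lambda_i$, so Lemma 4.1(3) applies. Note that $\varepsilon\lambda=10\lambda_{i-1}\ge\alpha$. By Lemma 4.1(1), every $\varepsilon\lambda$-sparse subset of $S$ contains at least $0.9s_{i-1}=0.6s_i$ vertices of $X$. Two such subsets cannot be disjoint, so $B$ is a $\lambda$-cell. Cells are nonempty, so there are at most $|V|$ iterations.

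Let $B_1,B_2,\dots$ be the cells and let $W$ be the final remainder. If the loop ends in step 2, then $X$ is a $(0.9s_I,10\lambda_I)$-cover by Lemma 4.1(1). Thinning gives a $(2R,O(\alpha))$-cover of $W$ of size at most

$$330\cdot200\kappa/66000=\kappa\le|L^*\cap W| .$$

If instead $W$ has no 1-sparse subset, the empty set is such a cover. Each cell $B_j$ receives at most $|L^*\cap B_j|$ labels. Therefore $|L|\le|L^*|$.

Finally, let $|C\cap L|<R$, and put $A_j=C\cap B_j$. By Lemma 6.2, Claim 7.1 applies to each $A_j$. Since $\sum_jw(A_j,B_j\setminus A_j)\le\partial C$, we get

$$\sum_j\mu(A_j)=O(\alpha)\,\partial C,\qquad \partial(C\cap W)\le\partial C+\sum_jw(A_j,V\setminus B_j)\le4\,\partial C .$$

The set $C\cap W$ has fewer than $2R$ labels, so $\mu(C\cap W)=O(\alpha)\,\partial C$ as well. Thus $\mu(C)=O(\alpha)\,\partial C$. $\square$

**Prediction.** We predict by a weighted vote in each cell and by a linear program on the remainder.

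*Proof of Theorem 1.2.* If $\mathrm{OPT}_{k,2r}=\infty$, then $r=0$ and we query every vertex. Otherwise, select $L$ as in Theorem 1.1 with parameter $2r$. Thus $R=2r+1$ and $\mu\equiv\tau\ge\mathrm{OPT}_{k,2r}/2$. Let $\tilde y$ denote the answers.

On each cell $B_j$, predict the $\omega$-weighted majority $c_j$ of its answers. Let $A_j=\{v\in B_j:y(v)\ne c_j\}$. If $A_j$ were $(\lambda/2)$-sparse for the parameter $\lambda$ of this cell, the true labels would favor $1-c_j$ by a margin of at least $2r+1$. False answers change the margin by at most $2r$, so this is impossible.

Claim 7.1 therefore applies to $A_j$. All edges between $A_j$ and $B_j\setminus A_j$ are cut by $y$, so $\sum_j\mu(A_j)=O(\alpha)\Phi(y)$. Moreover, the labeling $y'$ that equals $c_j$ on each $B_j$ and $y$ on $W$ satisfies

$$\Phi(y')\le\Phi(y)+\sum_j w(A_j,V\setminus B_j)\le4\Phi(y).$$

Next, minimize $\Phi(f)$ over $f\in[0,1]^V$, subject to $f=c_j$ on each $B_j$ and $\sum_{v\in L\cap W}|f(v)-\tilde y(v)|\le r$. The labeling $y'$ is feasible. Rounding $f$ at a uniformly random threshold preserves both the objective and the disagreement in expectation. By Markov's inequality, some threshold gives a labeling $\hat y$ with $\Phi(\hat y)\le2\Phi(f)$ and at most $2r$ disagreements with $\tilde y$ on $L\cap W$. We find such a threshold by enumeration and output $\hat y$.

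The set $T\subseteq W$ on which $\hat y\ne y'$ contains at most $3r<2R$ labels. Also, $\partial T\le\Phi(\hat y)+\Phi(y')\le12\Phi(y)$. Since $L\cap W$ is a $(2R,O(\alpha))$-cover of $W$, we have $\mu(T)=O(\alpha)\Phi(y)$. The mistakes are exactly $T$ and the sets $A_j$. Dividing by $\tau$ gives the upper bound.

For the lower bound, let a learner query $L$, and let $C\ne\emptyset$ satisfy $|C\cap L|\le2r$. Answer $1$ on $\lceil|C\cap L|/2\rceil$ vertices of $C\cap L$, and $0$ on the rest of $L$. These answers are within $r$ errors of both $y=0$ and $y=\mathbf 1_C$. Since $\Phi(0)=0$, the learner must predict $0$ everywhere. Hence $|C|\le c\,\partial C$, and so $c\ge1/\Psi_{2r}(L)$. $\square$

## 8. Hardness of Approximation

We let an unknown graph compete for labels with a reference graph of known sparsity. The way the budget is divided reveals which of the two is sparser.

*Proof of Theorem 1.3.* Let $H$ be a connected weighted graph on $n\ge2$ vertices, and let $\phi=\min_{0<|S|\le n/2}\partial S/|S|$. The uniform sparsest cut value $\min_S\partial S/(|S|(n-|S|))$ lies between $\phi/n$ and $2\phi/n$. Put $r=\lfloor n/2\rfloor$ and $R=r+1$.

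For $\theta>0$, add to $H$ a matching of $n$ *reference edges* of weight $\theta$ on $2n$ new vertices. Replace every vertex by a block of $R$ vertices. Replace every edge by one edge between the corresponding blocks, with $R$ times the weight. Unions of blocks then keep their original sparsity. Join the vertices within each block by edges so heavy that any set splitting a block has sparsity above both $\theta$ and the total weight of $H$. Set $k=2nR+n$.

Labeling all reference blocks, and one vertex in each block of $H$, gives value $\phi$. Labeling all blocks of $H$, and one block of each reference edge, gives value $\theta$. Hence $\mathrm{OPT}_{k,r}\ge\max(\phi,\theta)$. For the output $L$ of the algorithm, there are two cases.

- All reference vertices are in $L$. Then at most $n$ labels lie in the blocks of $H$, so one side of the cut defining $\phi$ has at most $r$ labels. Both sides have sparsity at most $\phi$. Thus $\Psi_r(L)\le\phi$, and $\phi\ge\theta/\beta$.
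- Some reference block has at most $r$ labels. Then $\Psi_r(L)\le\theta$, and $\phi\le\beta\theta$.

The first case occurs whenever $\theta<\phi/\beta$, and the second whenever $\theta>\beta\phi$. Among polynomially many powers of two, we therefore find a $\theta$ that gives the first case while $2\theta$ gives the second. Then $\theta/\beta\le\phi\le2\beta\theta$. $\square$

## 9. Allowing Repeated Queries

*Proof of Theorem 1.4.* The lower bound is immediate from the definitions. For the upper bound, set $\mu\equiv\tau$ and $D=D(\tau)$. Let $L_0$ be a $(1,1)$-cover of $V$ of size $k_0(\tau)$.

By max-flow min-cut, as in the flow gadget of Cohen-Addad et al. (2025), all vertices can simultaneously send $\mu(v)$ units to $L_0$ within the edge capacities. Let $\nu$ be the vector of amounts received. Then $|\mu(S)-\nu(S)|\le\partial S$ for all $S$, so every 5-sparse set has $\nu(S)>4\,\partial S$.

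Consider any distribution over 5-sparse sets $S$, and let $p=\max_{v\in L_0}\Pr[v\in S]>0$. Draw $m=\lfloor1/(4p)\rfloor+1$ independent sets $S_1,\dots,S_m$. Conditioned on $S_i$, the other sets cover at most a quarter of $\nu(S_i)$ in expectation. Call $S_i$ *good* if they cover at most half. By Markov's inequality, some outcome has at least $m/2$ good sets.

While two sets $A,B$ of this outcome intersect, we have $\partial(A\setminus B)\le\partial A$ or $\partial(B\setminus A)\le\partial B$. Make the corresponding replacement. This ends with disjoint sets $S_i'\subseteq S_i$ such that $\partial S_i'\le\partial S_i$. Each $S_i'$ keeps the vertices that belonged only to $S_i$. For a good set,

$$\mu(S_i')\ge\nu(S_i)/2-\partial S_i>\partial S_i\ge\partial S_i' .$$

Hence $D\ge m/2\ge1/(8p)$.

By the minimax theorem, some probability distribution $\xi$ on $L_0$ has $\xi(S)\ge1/(8D)$ for every 5-sparse $S$. Query each $v\in L_0$ exactly $\lceil8RD\,\xi_v\rceil$ times. This uses at most $|L_0|+8RD$ queries and places at least $R$ of them in every 5-sparse set. $\square$

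## 10. Conclusion

Label selection on arbitrary weighted graphs can tolerate $r$ adversarial answers, at the given budget and with a loss of $O(\log(r+2))$ against the optimum for the same $k$ and $r$. Our reduction ties any constant ratio to uniform sparsest cut, but it does not show that logarithmic growth in $r$ is necessary. The right growth rate remains open.

The algorithm uses the ellipsoid method, and its constants are very large. Finding a practical algorithm with a comparable guarantee is a second open problem.
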